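# Random set packing with large sets has an exact one-step replica symmetry breaking phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic size of a maximum set packing, or maximum hypergraph matching, among random sets of size $d$, when each element lies in $c$ sets on average and $K/d\le c\le(1-1/d)e^{d-1}$. Here $K$ is an absolute constant, so $d$ must be large. The size equals the one-step replica symmetry breaking (1RSB) value proposed by Lucibello and Ricci-Tersenghi, evaluated on an explicitly specified branch of the survey propagation equation. The range starts within a constant factor of the Karp–Sipser threshold $e/(d-1)$ and ends where the optimum covers a fraction $1-O(d^{-2})$ of the elements. In the same range, and for an interval of sizes just below the optimum, we prove that the number of clusters of packings grows at the rate given by the 1RSB complexity. The proof applies the zero temperature cavity method directly to clusters and uses no interpolation bound.

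## I. Introduction

Let $H$ be a family of subsets of a finite ground set. A *packing* is a subfamily whose members are pairwise disjoint. The maximum set packing (MSP) problem asks for

$$\nu(H)=\max\Big\{\sum_{S\in H}n_S:\ n_S\in\{0,1\},\ \sum_{S\ni v}n_S\le1\ \text{for every element }v\Big\}.$$

If all sets have size $d$, this is the matching number of a $d$-uniform hypergraph. It is computable in polynomial time for $d=2$ and NP-hard for $d\ge3$. We study random instances on $n\to\infty$ elements, each element lying in a fixed average number $c$ of sets.

For $d=2$, Karp and Sipser [1] found the limit of $\nu/n$ for every $c$. For $d\ge3$, much of the mathematical literature concerns perfect matchings, in regular hypergraphs [2] or at logarithmic degree [3]. Lucibello and Ricci-Tersenghi [4] extended leaf removal to set packing and located its threshold at $c_s=e/(d-1)$. Above $c_s$ they computed a 1RSB prediction by the energetic cavity method [5]. It agreed well with exact solutions of small instances, and they suggested that no further symmetry breaking is needed. They left the validity of the prediction open.

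Few 1RSB formulas for sparse systems have been proved. Ding, Sly and Sun obtained the independence ratio of random regular graphs of large degree [6] and the $k$-SAT threshold for large $k$ [7], using second moment computations for a combinatorial encoding of clusters. The first formula has since been extended to all degrees from 20 on [8]. The Mézard–Parisi formula, an infimum over any number of breaking steps, is now known for several diluted models [9]. Its upper bound comes from interpolation, whose usual hypotheses [10,11] ask for interactions of a special product form. The packing constraint at an element of degree three or more does not have that form. For $d\ge3$ we know of no published proof even that $\nu/n$ converges above $c_s$.

We prove the prediction of [4], on the branch specified in Section II, whenever

$$\frac Kd\le c\le\Big(1-\frac1d\Big)e^{d-1},\tag{1}$$

where $K$ is a large absolute constant. This forces $d$ to be large. The lower end is within a constant factor of $c_s$. The upper end is within a factor $1-1/d$ of the point where the first moment stops excluding almost perfect packings. Under (1) we also find the exponential growth rate of the number of clusters, for an interval of sizes just below the optimum.

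The cavity method assumes that clusters keep their identity when the system grows, that the cost of freeing several random elements is additive within a cluster, and that the individual costs are independent in a random cluster. We prove these three statements whenever the clusters are exponentially many. We then show that they are exponentially many all the way up to the optimum. This last step takes the place of interpolation.

Several ingredients are borrowed. Talagrand [12] ran the cavity method on "lumps" separated by an overlap gap in the $p$-spin model. Separating clusters by counting pairs goes back to [13]. We also use an exchange argument of Hajnal [14], Frieze's combination of second moment and concentration [15], the pinning lemma [16], and the increment scheme of Aizenman, Sims and Starr [17].

The sections are arranged as follows.

- Section II describes the ensemble and the 1RSB formalism, and states the theorems.
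- Section III shows that large packings split into separated, almost frozen clusters.
- Section IV constructs the relevant solutions of the survey propagation equation.
- Section V proves the cavity assumptions.
- Section VI derives the MSP size and the complexity.

## II. Statistical physics description

### A. The ensemble

Let $H=H(n,p)$ contain each $d$-subset of $[n]$ independently with probability $p$. Our model is $p=p_n=c/\binom{n-1}{d-1}$. In the proofs we allow any $p$ with $p/p_n\to1$.

The ensemble $\mathbb G_{RP}(d,c)$ of [4] has $N$ independent random sets on $n=\lfloor Nd/c\rfloor$ elements. It can be coupled with $H(n,p_n)$ so that the two differ in $o(n)$ sets on average. Its MSP density is therefore $\rho=\lim\mathbb E\nu/N=(d/c)\lim\mathbb E\nu/n$.

### B. The 1RSB formalism

Let $\pi$ be a law on $[0,1]$ and let $y\ge0$. Take independent variables $q_i,q_{ji}$ with law $\pi$ and an independent Poisson variable $C$ of mean $c$. Put

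$$\Pi_j=\prod_{i=1}^{d-1}q_{ji},\qquad W=1-\prod_{j=1}^C(1-\Pi_j),\qquad P=\prod_{i=1}^dq_i,$$

$$z_y(x)=1+(e^y-1)x,\qquad F_y(x)=\frac{1-x}{z_y(x)}.$$

The survey propagation equation of [4] is

$$F_y(W)\ \text{has law }\pi.\tag{2}$$

The potential, the size and the complexity, all per element, are

$$\begin{aligned}
\Phi(y,\pi)&=\mathbb E\log z_y(W)-\frac{c(d-1)}d\,\mathbb E\log z_y(P),\\
R(y,\pi)&=\partial_y\Phi=\mathbb E[1-F_y(W)]-\frac{c(d-1)}d\,\mathbb E[1-F_y(P)],\\
\Sigma(y,\pi)&=\Phi-yR.
\end{aligned}\tag{3}$$

The 1RSB free energy of [4] is $\phi=-(d/c)\,\Phi/y$.

Equation (2) has unwanted solutions, such as the replica symmetric one supported on $\{0,1\}$, so a branch must be chosen. Let

$$h(a)=a+(1-a)\log(1-a)=\sum_{k\ge2}\frac{a^k}{k(k-1)},\qquad g(a)=\frac ad\log\frac{ec}a-h(a).$$

The function $g$ is strictly concave and positive near $0$, and $g(1)<0$ by (1). Let $\alpha$ be its zero in $(0,1)$, which is the first moment bound on the covered fraction. Set

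$$\beta=1-\alpha,\quad L=\log\frac{ec}\alpha,\quad\eta=L^{-10},\quad m=\frac{\alpha n}d,\quad r_-=(1-\eta^5)\frac\alpha d.$$

Let $\mathcal P$ be the set of laws on $[0,1]$ with

$$|\mathbb Eq-\beta|\le\eta\alpha,\qquad\operatorname{Var}q\le\eta\alpha.$$

A solution $(y,\pi)$ of (2) is *admissible* if $\pi\in\mathcal P$.

**Theorem 1.** *There is an absolute constant $K$ such that the following holds under (1). The admissible solutions form a continuous arc $(y,\pi_y)$, with $y$ in a compact interval $J$. Along it $R$ is strictly increasing and $\Sigma$ is strictly decreasing, and $\Sigma$ vanishes at an interior point $y_s$. In probability and in mean,*

$$\frac{\nu(H(n,p_n))}n\longrightarrow r_s:=R(y_s,\pi_{y_s})=\min_{y\in J}\frac{\Phi(y,\pi_y)}y.$$

*Equivalently, $\rho=-\phi(y_s)$ in $\mathbb G_{RP}(d,c)$.*

Call a packing *large* if it has at least $(1-\eta^4)m$ sets. Join two large packings if they share at least $m/2$ sets, and call the connected components *clusters*. The *size* $\nu(\mathcal C)$ of a cluster is the greatest size of its members. Write $\Sigma(r)$ for the complexity of the admissible solution with $R=r$.

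**Theorem 2.** *Assume (1), and let $\mathcal N(r)$ count the clusters of $H(n,p_n)$ of size at least $rn$. Then $r_-<r_s$, and for each $r\in(r_-,r_s)$,*

$$\frac1n\log\mathcal N(r)\longrightarrow\Sigma(r)>0\quad\text{in probability.}$$

### C. Scales

The equation $g(\alpha)=0$ gives $L=dh(\alpha)/\alpha\in[d\alpha/2,d\alpha]$. Hence $Le^L\ge cd\ge K$, and we may assume that $L$ exceeds any absolute constant.

We write $A\lesssim B$ for $A\le L^{k}B$ with an absolute constant $k$. For example, $1/d\le\alpha\lesssim1/d$. Up to the end of Section IV, the constants in $O(\cdot)$ are absolute unless subscripted. Afterwards they may depend on the fixed parameters, as may those in $o(\cdot)$ and $\Omega(n)$ throughout.

Define

$$y_0=\log\frac\alpha{c\beta^d}=-d\,g'(\alpha),\qquad Y=y_0+1,\qquad\theta^2=(\beta+\eta\alpha)^2+\eta\alpha.$$

We claim that

$$\beta\ge L^{-3},\qquad L\le y_0\le L^2.\tag{4}$$

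For the first bound we may suppose $\alpha>1/2$, so that $d\le4L$. By (1), $L\le d-1/d+2\beta$. Also $d-L=d\beta\log(1/\beta)/\alpha$. Thus $1/d\le2\beta+2d\beta\log(1/\beta)$, which fails if $\beta<L^{-3}$. For the second bound, use $y_0=-d\log\beta-L+1$ and $2h(\alpha)/\alpha\le-\log\beta\le6\alpha\log L$.

Every law in $\mathcal P$ has $\mathbb Eq^2\le\theta^2<1$. By (4), both $\theta^d$ and $(\beta-\eta\alpha)^d$ equal $(1+O(L^{-3}))\beta^d$. Since $e^Yc\beta^d=e\alpha$ and $\alpha/c=e^{1-L}$, we obtain

$$e^Yc\,\theta^{d-3}\lesssim\frac1d,\qquad e^{2Y}c\,\theta^{2d-6}\lesssim\frac{e^{-L}}d.\tag{5}$$

## III. Clusters of large packings

The expected number of packings of size $j$ is

$$E_j=\frac{n!\,p^j}{(n-dj)!\,j!\,(d!)^j}=e^{ng(dj/n)+o(n)},$$

uniformly in $j$. Concavity of $g$ and the inequality $h(x\alpha)\le x^2h(\alpha)$ give

$$E_j\le e^{y_0(m-j)+o(n)},\qquad E_{xm}\ge e^{xm[(1-x)L+\log(1/x)]-o(n)}\quad(0\le x\le1).\tag{6}$$

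By choosing the common part first, we see that the expected number of pairs of packings of sizes $j,j'$ sharing exactly $i$ sets is at most

$$\binom ji\binom{j'}i\frac{E_jE_{j'}}{E_i}.\tag{7}$$

Call $H$ *good* if it has the following three properties. All of them survive the deletion of sets.

**(a)** For every $j$ there are at most $e^{y_0(m-j)+\eta^5m}$ packings of size $j$. In particular $\nu\le(1+\eta^5)m$.

**(b)** Two large packings share either more than $(1-\eta^3)m$ sets or fewer than $\eta^3m$. In the second case, at most $(\beta^2+\frac23\eta\alpha)n$ elements are covered by neither.

**(c)** If a packing $I$ has size $(1-x)m$ with $\eta^3\le x\le3\eta^3$, then fewer than $\frac32xm$ sets of $H$ are disjoint from all members of $I$.

**Lemma 1.** *$H$ is good with probability $1-e^{-\Omega(n)}$.*

*Proof.* Property (a) follows from (6) and Markov's inequality.

For (b) we may assume that both sizes lie within $\eta^4m$ of $m$. Let $i=xm$ and $u=\min(x,1-x)\ge\eta^3$. By (6), the logarithm of (7) is at most

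$$m\big[2\eta^4L^2+O(u\log L)-uL/2\big]+o(n)=-\Omega(n).$$

This proves the gap.

If $|M\cap M'|<\eta^3m$, replace $M'$ by $M'\setminus M$, which only increases the number of uncovered elements. The two packings now have no common set, and their sizes $j,j'$ lie within $2\eta^3m$ of $m$. Two independent uniform subsets of sizes $dj,dj'$ miss on average $(\beta^2+O(\eta^3\alpha))n$ elements. By Hoeffding's hypergeometric bound, the expected number of offending pairs is at most $E_jE_{j'}e^{-\eta^2\alpha^2n/2}$. This is $e^{-\Omega(n)}$, because $\alpha^2n\ge Lm$ and $E_jE_{j'}\le e^{4\eta^3L^2m+o(n)}$.

For (c), the number of sets disjoint from a given $I$ is independent of the event $I\subseteq H$. It is binomial, with mean at most $2me^{-y_0}$. It reaches $\frac32xm$ with probability at most $(4e^{-y_0}/x)^{3xm/2}\le e^{-1.4xmy_0}$. The expected number of choices of $I$ is at most $e^{xmy_0+o(n)}$. ∎

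In a good $H$, properties (a) and (b) make the joining relation transitive. Any two members of a cluster therefore share more than $(1-\eta^3)m$ sets.

An *optimum* of a cluster $\mathcal C$ is a member of size $\nu(\mathcal C)$. Let $I(\mathcal C)$ consist of the sets that belong to all optima, and let $T(\mathcal C)$ consist of the elements covered by all optima. The indicator of $v\in T$ is the warning $t$ of [4]: it is the loss caused by forbidding the use of $v$.

**Lemma 2.** *If $H$ is good, every cluster has $|I(\mathcal C)|>(1-\eta^3)m$. Moreover,*

$$\big||T(\mathcal C)|-\alpha n\big|\le\eta^3\alpha n,\qquad n-|T(\mathcal C)\cup T(\mathcal C')|\le(\beta^2+\tfrac34\eta\alpha)n\quad(\mathcal C\ne\mathcal C').\tag{8}$$

*Proof.* We follow Hajnal's argument [14] inside the cluster. List the optima $M_1,M_2,\dots$, and let $I_k$ and $J_k$ be the intersection and the union of the first $k$. Suppose there is a first $k$ with $|I_k|\le(1-\eta^3)m$. Each step removes at most $2\eta^3m$ sets from the intersection, so $|I_k|=(1-x)m$ with $\eta^3\le x\le3\eta^3$.

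For $i<k$ the family $I_i\cup(M_{i+1}\cap J_i)$ is a packing. It has at most $\nu(\mathcal C)$ sets, since otherwise it would be a larger member of $\mathcal C$. Hence $|I_i\setminus M_{i+1}|\le|M_{i+1}\setminus J_i|$, and by induction $|I_k|+|J_k|\ge2\nu(\mathcal C)$. So $J_k\setminus I_k$ contains at least $2(x-\eta^4)m\ge\frac32xm$ sets. All of them are disjoint from the members of $I_k$, contradicting (c).

It follows that $T(\mathcal C)$ contains all but $2\eta^3\alpha n$ of the elements covered by an optimum. Together with (a), (b) and the bound on $|I(\mathcal C)|$, this gives (8). ∎

**Lemma 3.** *We have $\operatorname{Var}\nu=O_{d,c}(n)$ and $(1-\eta^6)m\le\mathbb E\nu\le m+o(n)$ for large $n$.*

*Proof.* The variance bound is the Efron–Stein inequality, and the upper bound follows from (6).

Let $X$ count the packings of size $j=\lfloor(1-\eta^7)m\rfloor$. By (7),

$$\mathbb EX^2/(\mathbb EX)^2\le\sum_i\binom ji^2\Big/E_i.$$

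Write $i=xm$. For $x\le1/2$, the term is at most $\binom jie^{(1-L/2)i+o(n)}$. For $x>1/2$ it is at most $e^{o(n)}$, because $\binom ji\le e^{O((1-x)m\log L)}$. Thus $\mathbb P(\nu\ge j)\ge\exp(-me^{1-L/2}-o(n))$.

The matching number is a self-bounding function of the set indicators. Therefore [18]

$$\mathbb P(\nu\ge\mathbb E\nu+t)\le\exp\big(-t^2/(2\mathbb E\nu+2t/3)\big)\qquad(t>0).$$

Comparing the two bounds gives $j-\mathbb E\nu\le3e^{-L/4}m$ for large $n$. ∎

## IV. The survey propagation equation

Let $(q,q')$ be a coupling of two laws in $\mathcal P$, with means $s,s'$, and put

$$\Gamma=\mathbb E(q-q')^2+d(s-s')^2.$$

Build $(\Pi_j,\Pi_j')$ and $(W,W')$ from independent copies of this pair, using the same $C$. Let $(\Pi,\Pi')$ be one more independent copy of $(\Pi_j,\Pi'_j)$.

**Lemma 4.** *The mean $\mathbb EW=1-e^{-cs^{d-1}}$ increases with $s$, and*

$$e^Y\mathbb EW\lesssim1/d,\qquad e^{2Y}\operatorname{Var}W\lesssim e^{-L}/d,\qquad e^Y|\mathbb E(W-W')|\lesssim|s-s'|,\tag{9}$$

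$$\mathbb E(\Pi-\Pi')^2\le3d\,\theta^{2d-6}\Gamma,\qquad e^{2Y}\operatorname{Var}(W-W')\lesssim e^{-L}\Gamma.\tag{10}$$

*If $z,z'\ge1$ are random variables with $\mathbb E(z-1),\mathbb E(z'-1)\lesssim1/d$, then*

$$e^Y\Big|\operatorname{Cov}\Big(W-W',\frac1{zz'}\Big)\Big|\lesssim e^{-L/2}\sqrt{\Gamma/d}.\tag{11}$$

*Proof.* The Poisson Poincaré inequality [19] bounds the variance of a function of our Poisson sample by $c$ times the mean squared effect of one extra point. An extra point changes $W$ by $(1-W)\Pi$, so $\operatorname{Var}W\le c\theta^{2d-2}$. Now (9) follows from (5).

Put $\dot q=q'-q$ and $q_u=q+u\dot q$ for $0\le u\le1$. The law of $q_u$ lies in $\mathcal P$. The $u$-derivative of the corresponding product has second moment at most

$$d\,\theta^{2d-4}\,\mathbb E\dot q^2+d^2\theta^{2d-6}(\mathbb Eq_u\dot q)^2.$$

Here $(\mathbb Eq_u\dot q)^2\le2(s-s')^2+2\eta\alpha\,\mathbb E\dot q^2$, and $d\eta\alpha\le1$. Integrating in $u$ gives the first part of (10).

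The Poincaré inequality also gives

$$\operatorname{Var}(W-W')\le2c\,\mathbb E(\Pi-\Pi')^2+2c\,\theta^{2d-2}\,\mathbb E(W-W')^2.$$

Since $c\theta^{2d-2}\le e^{-L}$, the second part of (10) follows from (5) and (9).

Finally, $\operatorname{Var}(1/zz')\le\mathbb E(1-1/zz')\le\mathbb E(z-1)+\mathbb E(z'-1)$. The Cauchy–Schwarz inequality gives (11). ∎

We shall use the identities

$$F_y(x')-F_y(x)=\frac{e^y(x-x')}{z_y(x)z_y(x')},\qquad\partial_yF_y=-F_y(1-F_y),\tag{12}$$

$$z_y\big(W+(1-W)\Pi\big)=z_y(W)\,z_y\big(F_y(W)\Pi\big).\tag{13}$$

**Lemma 5.** *The admissible solutions form a continuous arc, parametrized by $y$ in a compact interval $J\subset(y_0-1,Y)$. Along it $R$ is strictly increasing, with range containing $[(1-\eta/2)\alpha/d,(1+\eta)\alpha/d]$. Moreover,*

$$\mathrm d\Sigma=-y\,\mathrm dR,\qquad\mathrm d(\Phi/y)=-\Sigma\,\mathrm dy/y^2.\tag{14}$$

*Proof.* **Fixing the mean.** Let $\pi\in\mathcal P$ have mean $s$. Put $V=e^yW$ and $\mu=\mathbb EV$, so that $\mu=(1+O(L^{-3}))e^{y-y_0}\alpha/\beta$. At $y=y_0-1$, Jensen's inequality gives

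$$\mathbb E[1-F_y(W)]\le\frac\mu{1+\mu-\mathbb EW}\le\frac\alpha{1+\beta}<1-s.$$

At $y=Y$, the Cauchy–Schwarz inequality and (9) give

$$\mathbb E[1-F_y(W)]\ge\mathbb E\frac V{1+V}\ge\frac\mu{1+\mu+\operatorname{Var}(V)/\mu}\ge\frac\alpha{1-\beta/2}>1-s.$$

By (12) there is exactly one $y=y(\pi)\ge0$ for which $\hat q=F_y(W)$ has mean $s$, and $|y-y_0|<1$. Since $\operatorname{Var}\hat q\le e^{2Y}\operatorname{Var}W\le\eta\alpha$, the law of $\hat q$ lies in $\mathcal P$.

**Contraction.** For two coupled laws write $\hat q'-\hat q=D_1+D_2$, where

$$D_1=F_y(W')-F_y(W),\qquad D_2=F_{y'}(W')-F_y(W').$$

By Lemma 4 and (12), $\|D_1\|_2\lesssim e^{-L/2}\sqrt\Gamma+|s-s'|$. Splitting $\mathbb ED_1$ into a product of means and a covariance, we find

$$\mathbb ED_2=(1+\kappa)(s'-s)+\delta,\qquad0\le\kappa\lesssim1,\quad|\delta|\lesssim e^{-L/2}\sqrt{\Gamma/d}.\tag{15}$$

The logarithmic derivative of $F_y(1-F_y)$ in $y$ lies in $[-1,1]$. So $D_2$ equals $(y-y')\hat q'(1-\hat q')$ up to a factor in $[e^{-2},e^2]$. The mean of $\hat q'(1-\hat q')$ lies in $[\alpha\beta/2,2\alpha]$. Therefore

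$$|y-y'|\lesssim d\,|\mathbb ED_2|,\qquad\|D_2\|_2\lesssim\sqrt d\,|\mathbb ED_2|,$$

and altogether

$$\|\hat q-\hat q'\|_2\lesssim e^{-L/2}\sqrt\Gamma+\sqrt d\,|s-s'|.\tag{16}$$

On the laws in $\mathcal P$ with a given mean, our map is thus a contraction in the quadratic Wasserstein distance. Hence each $s\in[\beta-\eta\alpha,\beta+\eta\alpha]$ is the mean of exactly one admissible solution. For two solutions, optimally coupled, (15) and (16) yield

$$\Gamma\lesssim d(s-s')^2,\qquad|\delta|\le|s-s'|/2,\qquad|y-y'|\lesssim d|s-s'|.\tag{17}$$

So the solution is Lipschitz in $s$. By (15), $y$ is strictly decreasing in $s$.

**The size.** Regard $W$ as the probability that at least one of $C$ independent events of probabilities $\Pi_j$ occurs. Let $W_{\ge2}$ be the probability that at least two occur. For a solution, $P$ has the law of $F_y(W)\Pi$. Identity (13) and the Mecke formula [19] then give

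$$c\,\mathbb E[1-F_y(P)]=\mathbb E\frac{e^y(W-W_{\ge2})}{z_y(W)}.$$

Consequently

$$R=\frac{1-s}d+\frac{d-1}d\,\chi,\qquad\chi=\mathbb EG,\qquad G=\frac{e^yW_{\ge2}}{z_y(W)}.\tag{18}$$

We have $0\le\chi\le e^Y(c\theta^{d-1})^2\lesssim e^{-L}/d^2$ and $0\le\partial_yG\le G$. The inequalities $0\le\partial_{\Pi_k}W_{\ge2}\le\sum_{j\ne k}\Pi_j$ and $W_{\ge2}\le W\sum_{j\ne k}\Pi_j$ give $|\partial_{\Pi_k}G|\le e^Y\sum_{j\ne k}\Pi_j$. Interpolating linearly in $y$ and the $\Pi_j$, and using (5), (10) and (17), we get

$$|\chi-\chi'|\le e^Y(c\theta^{d-1})^2|y-y'|+e^Yc^2\theta^{d-1}\|\Pi-\Pi'\|_2\lesssim e^{-L}\frac{|s-s'|}d.$$

The claims about $R$ now follow from (18).

**Stationarity.** Take two solutions $(y,\pi)$ and $(y',\pi')$. Let $\pi^u=(1-u)\pi+u\pi'$. With inputs of law $\pi^u$, let $\hat\pi^u$ be the law of $F_y(W)$, and put $k_u(t)=\mathbb E\log z_y(tq_3\cdots q_d)$. Differentiating (3) and using (13) gives

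$$\partial_u\Phi(y,\pi^u)=c(d-1)\iint k_u(xx')\,(\hat\pi^u-\pi^u)(\mathrm dx)\,(\pi'-\pi)(\mathrm dx').$$

The kernel has a bounded mixed derivative. Since $\hat\pi^0=\pi$, both pairs of measures are at Wasserstein-1 distance $O_{d,c}(|s-s'|)$. Integrating by parts in each variable shows that

$$\Phi(y,\pi')-\Phi(y,\pi)=O_{d,c}\big((s-s')^2\big).$$

Thus $\mathrm d\Phi=R\,\mathrm dy$ along the Lipschitz arc, which implies (14). ∎

## V. The cavity method on clusters

### A. The Gibbs measure

Fix $r\ge r_-$. Let $\psi$ be the concave $C^1$ function with $\psi(u)=0$ for $u\ge0$ and $\psi'(u)=Y\min(1,-u)$ for $u<0$. Let $\xi$ be uniform on $[0,1]$ and independent of $H$. For a cluster $\mathcal C$ of size $j$, put

$$u=\frac{j-rn}{\sqrt n}-\xi,\qquad w_n(j)=e^{\sqrt n\,\psi(u)}\le1,\qquad y(\mathcal C)=\psi'(u)\in[0,Y].$$

Define

$$Z=1+\sum_{\mathcal C}w_n(\nu(\mathcal C)).$$

This is a smoothed count of the clusters of size at least $rn$. Let $\langle\cdot\rangle$ be the average over clusters with weights proportional to $w_n$, and put $y=\langle y(\mathcal C)\rangle$. The Parisi parameter $y$ is thus chosen by the system.

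Differentiation gives $\partial_\xi y=-\sqrt n\,\langle(y(\mathcal C)-y)^2\rangle+O(1)$. So whenever clusters exist,

$$\int_0^1\langle(y(\mathcal C)-y)^2\rangle\,\mathrm d\xi=O(n^{-1/2}).\tag{19}$$

The function $\psi(u)-u\psi'(u)$ is bounded, and $\psi''$ is bounded with compact support. Hence, uniformly in $j$ and for $\Delta\in\{0,1\}$,

$$\frac{w_n(j+\Delta)}{w_n(j)}=e^{y(\mathcal C)\Delta+O(n^{-1/2})},\qquad\frac{w_{n+1}(j+\Delta)}{w_n(j)}=e^{y(\mathcal C)(\Delta-r)+O(n^{-1/2})}.\tag{20}$$

Call a cluster *deep* if its size is at least $(1-\eta^4/2)m$. We have $w_n(j)\le e^{Y(j-rn)+Y\sqrt n}$. In a good $H$, the clusters of size $j$ therefore have total weight at most

$$\exp\big(-(m-j)+(Y+1)\eta^5m+Y\sqrt n\big).$$

So the clusters of size at most $(1-\eta^4/3)m$, which include all those that are not deep, have total weight $e^{-\Omega(n)}$.

We enlarge $H$ to $H^+$ in two ways.

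- *Adding a set:* we insert an independent uniform $d$-subset of $[n]$.
- *Adding an element:* we introduce an element $0$ and insert each $d$-set containing it with probability $p$. This produces $H(n+1,p)$.

In both cases $H^+$ is good with probability $1-e^{-\Omega(n)}$; in the first, the failure probability grows by a factor of at most $1/p$. Up to $o(1)$ in total variation, the old elements of the new sets are independent and uniform, and in the second case the number of new sets is Poisson of mean $c$.

Suppose $H$ and $H^+$ are good. A packing of $H^+$ contains at most one new set. By (b), two packings of $H$ that are large in both systems are joined in one system exactly when they are joined in the other. So, apart from clusters of total weight $e^{-\Omega(n)}$, there is a bijection $\mathcal C\leftrightarrow\mathcal C^+$, and

$$\Delta=\nu(\mathcal C^+)-\nu(\mathcal C)\in\{0,1\}.$$

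In particular $\log(Z^+/Z)=O(1)$ on this event. Always $0\le\log Z\le O(n\log n)$, and $\xi$ affects $\log Z$ by at most $Y\sqrt n$. The Efron–Stein inequality now gives

$$\operatorname{Var}(\log Z)=O(n).\tag{21}$$

Call a sequence of pairs $(n,p)$ *entropic* if

$$n\to\infty,\qquad p/p_n\to1,\qquad\liminf\tfrac1n\mathbb E\log Z>0.$$

Replacing $n$ by $n\pm1$, or $p$ by $p(1+O(1/n))$, changes $\mathbb E\log Z$ by $O(1)$. Both changes therefore preserve this property.

For the rest of this section we work along entropic sequences. "With high probability" (w.h.p.) refers to $H$, $\xi$, a cluster drawn from $\langle\cdot\rangle$, and any auxiliary choices. By (21), w.h.p. $Z\ge e^{\Omega(n)}$. So each single cluster has exponentially small probability, and we may restrict attention to good systems and deep clusters.

By (19) and (20), with errors tending to zero in probability and uniformly over $|f|\le1$,

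$$\langle f\rangle^+=\frac{\langle fe^{y\Delta}\rangle}{\langle e^{y\Delta}\rangle}+o(1),\qquad y^+=y+o(1),\tag{22}$$

$$\frac{Z^+}Z=o(1)+\begin{cases}\langle e^{y\Delta}\rangle&\text{for a set},\\ e^{-ry}\langle e^{y\Delta}\rangle&\text{for an element}.\end{cases}\tag{23}$$

The denominator in (22) is at least $1$. The reweighting is bounded above and below, so the two measures have the same events of high probability.

### B. Bugs do not propagate

Let $U$ be a bounded set of elements. The members of a deep cluster $\mathcal C$ that cover no element of $U$ form a cluster $\mathcal C-U$ of the good system obtained by deleting all sets that meet $U$. Put

$$\ell(U)=\nu(\mathcal C)-\nu(\mathcal C-U),\qquad T(U)=T(\mathcal C-U).$$

Then $\ell(U\cup\{v\})=\ell(U)+\mathbf 1\{v\in T(U)\}$, and (8) applies to $T(U)$.

**Lemma 6.** *If $U$ consists of a fixed number of independent uniform elements, then w.h.p. $\ell(U)=|U\cap T(\mathcal C)|$.*

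*Proof.* Let $U$ consist of $j$ uniform elements, let $U'$ be $U$ with one more, and let $v$ be a further uniform element. A *bug* is a change in the warning at $v$. We measure its two directions by

$$\begin{aligned}
a_j&=\theta^{-j}\,\mathbb E\big\langle e^{-Y\ell(U)}\mathbf 1\{v\in T(U)\setminus T(U')\}\big\rangle,\\
b_j&=\theta^{-j}\,\mathbb E\big\langle e^{-Y\ell(U)}\mathbf 1\{v\in T(U')\setminus T(U)\}\big\rangle.
\end{aligned}$$

By (8), a uniform element misses $T(U)$ with conditional probability at most $\theta$. Adding it to $U$ multiplies $e^{-Y\ell(U)}$ on average by at most

$$1-(1-e^{-Y})(1-\eta^3)\alpha\le\theta.$$

Hence $\limsup a_j\le1$ and $\limsup b_j\le1$. Let $a$ and $b$ be the suprema of these upper limits over all $j$ and all entropic sequences.

We evaluate $a_j^+$ and $b_j^+$ after adding an element. By symmetry we may take $v=0$. W.h.p. $U'$ lies in $[n]$ and meets no new set. Then $0\in T^+(U)$ exactly when some new set $\{0\}\cup x$ has $\ell(U\cup x)=\ell(U)$, and likewise for $U'$. Also

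$$\Delta-\ell^+(U)=\mathbf 1\{0\in T^+(U)\}-\ell(U).$$

Drop the denominator in (22) and replace $y$ by $Y$. The resulting weight $e^{Y\Delta-Y\ell^+(U)}$ equals $e^Ye^{-Y\ell(U)}$ on the event defining $a_j^+$. It equals $e^{-Y\ell(U)}$ on the event defining $b_j^+$.

Write $x=(x_1,\dots,x_{d-1})$, and let $x_{<i}$ be the set of its first $i-1$ entries.

The event in $a_j^+$ requires a new set with $x_k\notin T(U\cup x_{<k})$ for all $k$, and with $x_i\in T(U'\cup x_{<i})$ for some $i$. The entries after $i$ contribute a factor of at most $\theta^{d-1-i}$. The entries before $i$ leave $\ell(U)$ unchanged, so we may absorb them into $U$. A union bound over the new sets and over $i$ gives

$$a_j^+\le e^Yc\,\theta^{d-2}\sum_{i=1}^{d-1}b_{j+i-1}+o(1).$$

The event in $b_j^+$ requires a new set with $x_k\notin T(U'\cup x_{<k})$ for all $k$, and with a first index $i$ such that $x_i\in T(U\cup x_{<i})$. Again $\ell(U\cup x_{<i})=\ell(U)$, and the same count gives

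$$b_j^+\le c\,\theta^{d-2}\sum_{i=1}^{d-1}a_{j+i-1}+o(1).$$

Every entropic sequence arises by adding an element to another entropic sequence. With $\gamma=cd\,\theta^{d-2}$ we conclude that $a\le e^Y\gamma b$ and $b\le\gamma a$. By (5), $e^Y\gamma^2\lesssim e^{-Y}$, so $e^Y\gamma^2<1$ and $a=b=0$.

Since $\ell(U)\le j$, it follows that forbidding one more uniform element changes only $o(n)$ warnings on average. Forbidding the elements of $U$ one at a time proves the lemma. ∎

Put $\sigma_v=\mathbf 1\{v\notin T(\mathcal C)\}$. For either enlargement and a uniform $v$, Lemma 6 shows that w.h.p.

$$\Delta=1-\prod_{S\text{ new}}\Big(1-\prod_{x\in S\cap[n]}\sigma_x\Big),\qquad\sigma_v^+=\sigma_v.\tag{24}$$

For the second identity, note that by Lemma 6 the same formula gives the gain of $\mathcal C-\{v\}$. The loss at $v$ is therefore unchanged.

### C. Independence of the warnings

The *survey* at $v$ is $q_v=\langle\sigma_v\rangle$.

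**Lemma 7.** *Let $v_1,\dots,v_j$ be independent uniform elements, with $j$ fixed. The total variation distance between the law of $(\sigma_{v_1},\dots,\sigma_{v_j})$ under $\langle\cdot\rangle$ and the product of its marginals tends to zero in probability.*

*Proof.* **Pinning [16].** Fix an integer $Q$. Choose $k$ uniformly from $\{0,\dots,Q-1\}$, and then choose $k$ uniform elements. Partition the clusters into *cells* according to the values of $\sigma$ at these elements. For a cell $a$, let $\lambda_a$ be its probability, and put

$$q_v^a=\langle\sigma_v\rangle_a,\qquad s_a=\frac1n\sum_vq_v^a.$$

Let $h_k\in[0,\log2]$ be the average conditional entropy of $\sigma_v$ given $k$ pinned values. This sequence is nonincreasing. Within a cell, the relative entropy of the law of $(\sigma_{v_1},\dots,\sigma_{v_j})$ with respect to the product of its marginals has average $\sum_{i=0}^{j-1}(h_k-h_{k+i})$. The mean of this over $k$ is at most $j^2/Q$.

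By Pinsker's inequality, the warnings are therefore approximately independent within cells. Here and below, "approximately" and $\approx$ allow an error whose mean vanishes as $n\to\infty$ and then $Q\to\infty$, with cells weighted by $\lambda$.

For a uniform $v$, the law of $q_v^a$ lies in $\mathcal P$ w.h.p. Indeed, cells with $\lambda_a<1/n$ have total mass $o(1)$, and two independent samples from any other cell are distinct w.h.p. Then (8) gives

$$|s_a-\beta|\le\eta^3\alpha,\qquad\frac1n\sum_v(q_v^a)^2\le\beta^2+\tfrac34\eta\alpha+o(1).$$

**Comparison of cells.** It remains to show that different cells have approximately the same surveys. Put

$$A=\mathbb E\sum_{a,b}\lambda_a\lambda_b\,\frac1n\sum_v(q_v^a-q_v^b)^2,\qquad B=\mathbb E\sum_{a,b}\lambda_a\lambda_b(s_a-s_b)^2.$$

Let $A_*$ and $B_*$ be the suprema, over entropic sequences, of $\limsup_Q\limsup_n$ of these quantities.

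Add an element. By (24), the cells of $H$ and $H^+$ agree up to vanishing mass. Define

$$W_a=1-\prod_{S\text{ new}}\Big(1-\prod_{x\in S\cap[n]}q_x^a\Big),\qquad z_a=z_y(W_a),\qquad z=\sum_a\lambda_az_a.$$

Independence within cells, together with (22) and (24), gives

$$\sum_a\Big|\lambda_a^+-\lambda_a\frac{z_a}z\Big|\approx0,\qquad(q_0^a)^+\approx F_y(W_a),\qquad s_a^+\approx s_a.$$

By symmetry of $H^+$, we may replace the average over $v$ in $A^+$ by its term at $v=0$. We may do the same in one of the two factors of $B^+$. Identity (12) then yields

$$\begin{aligned}
A^+&\approx\mathbb E\sum_{a,b}\lambda_a\lambda_b\frac{e^{2y}(W_a-W_b)^2}{z^2z_az_b},\\
B^+&\approx\mathbb E\sum_{a,b}\lambda_a\lambda_b\,(s_a-s_b)\frac{e^y(W_b-W_a)}{z^2}.
\end{aligned}\tag{25}$$

Condition on $H$, $\xi$ and the pinned elements. Up to a vanishing error, $(W_a,W_b)$ is the pair of Lemma 4 built from $(q_v^a,q_v^b)$ with $v$ uniform. The corresponding quantity $\Gamma_{ab}$ has average $A+dB$.

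In the first line of (25) we drop the denominator. By (9) and (10),

$$A_*\lesssim e^{-L}(A_*+dB_*)+B_*.$$

In the second line we split the conditional expectation into a product of means and a covariance. The product of means contributes at most zero, because $\mathbb EW_a$ increases with $s_a$. By (11), the covariance contributes

$$\lesssim e^{-L/2}|s_a-s_b|\sqrt{\Gamma_{ab}/d}\le e^{-L/2}\,\Gamma_{ab}/d.$$

Hence $dB_*\lesssim e^{-L/2}(A_*+dB_*)$.

Together the two estimates give $A_*+dB_*\lesssim e^{-L/2}(A_*+dB_*)$, so $A_*=B_*=0$. Thus $q_v^a\approx q_v$, and independence within cells proves the lemma. ∎

### D. Ensemble averages

Let $f_n=\mathbb E\log Z$ at $p=p_n$.

**Lemma 8.** *Suppose $(n,p_n)$ is entropic along a subsequence. Then $r$ is in the range of $R$ on the admissible arc. Along this subsequence,*

$$|\nu(\mathcal C)-rn|\le\sqrt n\quad\text{w.h.p.},\qquad f_{n+1}-f_n\to\Sigma(r).$$

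*Proof.* Consider first any entropic sequence. Let $\varpi$ be the empirical law of the surveys $q_v$. As in Lemma 7, $\varpi\in\mathcal P$ w.h.p. By compactness we may pass to a subsequence along which $(y,\varpi)$ converges in law to a random pair $(y,\pi)\in[0,Y]\times\mathcal P$.

By (22), (24) and Lemma 7, either enlargement changes the survey at a uniform element by $o(1)$ in probability. So it changes $(y,\varpi)$ by $o(1)$ in probability.

**The limit solves (2).** After adding an element, $q_0^+=F_y(W)+o(1)$, where $W$ is built from $\varpi$. Let $G(y,\pi)$ and $\varphi(q)$ be continuous functions. Symmetry among the elements of $H^+$ gives, in the limit,

$$\mathbb E\Big[G(y,\pi)\Big(\int\varphi\,\mathrm d\pi-\mathbb E_\pi\varphi(F_y(W))\Big)\Big]=0.$$

Take $G$ to be the inner difference, and let $\varphi$ run through the monomials. It follows that $(y,\pi)$ is almost surely an admissible solution.

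By Lemma 5, $0<y<Y$ almost surely. By (19), $0<y(\mathcal C)<Y$ w.h.p. The definition of $\psi$ then forces $|\nu(\mathcal C)-rn|\le\sqrt n$.

**Its size is $r$.** For any function $f$ and an independent uniform $d$-set $S$,

$$\frac1n\mathbb E\sum_{S'\in H}f(H,S')=\Big(\frac cd+o(1)\Big)\,\mathbb Ef(H\cup\{S\},S).\tag{26}$$

For $S\in H$, let $\mathcal C_S$ be the cluster of $H\setminus\{S\}$ formed by the members of $\mathcal C$ that do not contain $S$. Call $S$ *regular* if the loss $\ell(S)$ in $\mathcal C_S$ equals $|S\cap T(\mathcal C_S)|$. By (26), (22) and Lemma 6, the expected number of irregular sets is $o(n)$.

Fix an optimum $M$ of $\mathcal C$ and a regular set $S\in M\setminus I(\mathcal C)$. Then $\nu(\mathcal C_S)=\nu(\mathcal C)$. The loss $\ell(S)$ in $\mathcal C_S$ is at most $1$, because of $M\setminus\{S\}$. It is not $0$, since $S$ could then be added to an optimum. So exactly one element of $S$ lies in $T(\mathcal C_S)$.

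For $v\in S$ we have $\mathcal C-\{v\}=\mathcal C_S-\{v\}$. Hence exactly one element of $S$ lies in $T(\mathcal C)$. On the other hand, all $d$ elements of a set in $I(\mathcal C)$ lie in $T(\mathcal C)$. Since $M$ covers $T(\mathcal C)$,

$$\nu(\mathcal C)=|T(\mathcal C)|-(d-1)|I(\mathcal C)|+o(n)\quad\text{in mean}.\tag{27}$$

We have $\langle|T|\rangle/n=1-\int q\,\mathrm d\varpi$. An added set $S$ lies in $I(\mathcal C^+)$ exactly when $\Delta=1$. Under $\langle\cdot\rangle^+$ this has probability $1-F_y(\prod_{v\in S}q_v)+o(1)$. Multiply (27) by $G(y,\varpi)/n$, take expectations and apply (26). We obtain

$$\mathbb E\big[G(y,\pi)\,(r-R(y,\pi))\big]=0$$

for every continuous $G$, so $R(y,\pi)=r$ almost surely. By Lemma 5 the limit $(y,\pi)$ is deterministic, and it is the same for every entropic sequence.

**The increment.** As in [17], compare both $f_{n+1}$ and $f_n$ with the value $\tilde f_n$ of $\mathbb E\log Z$ at $(n,p_{n+1})$. By (23), (24) and Lemma 7,

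$$f_{n+1}-\tilde f_n\to\mathbb E\log z_y(W)-ry.$$

Passing to expectations is justified because the logarithmic ratios are bounded outside an exponentially unlikely event, and are always $O(n\log n)$.

For the addition of a set,

$$\partial_p\,\mathbb E\log Z=\frac1{1-p}\binom nd\,\mathbb E\log\frac{Z^+}Z,\qquad(p_n-p_{n+1})\binom nd=\frac{c(d-1)}d.$$

Intermediate values of $p$ also give entropic sequences. The mean value theorem therefore yields

$$f_n-\tilde f_n\to\frac{c(d-1)}d\,\mathbb E\log z_y(P).$$

The difference of the two limits is $\Phi-ry=\Sigma(r)$. ∎

## VI. Exact results

Lemma 8 applies only where clusters are exponentially many. We must still exclude a few exceptional clusters lying far above all the others. Put

$$\bar r=\limsup_{n\to\infty}\frac1n\mathbb E\nu(H(n,p_n)).$$

By Lemmas 3 and 5, $r_-<\bar r\le\alpha/d$, and $[r_-,\bar r]$ lies in the interior of the range of $R$.

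**Lemma 9.** *If $r_-<r<\bar r$, then $\limsup f_n/n>0$.*

*Proof.* Choose $r<r_1<r_2<\bar r$ and put $\varepsilon=(r_2-r_1)/2$. Let $\mathcal E$ be the event that $H$ is good, $\nu(H)\ge r_2n$, and $\mathcal N(r_1)\le e^{\varepsilon n}$. Let $\mu_H$ be the probability measure on clusters of size at least $r_1n$ with weights proportional to $e^{\nu(\mathcal C)}$. If there are no such clusters, put $\mu_H=0$.

Suppose $\mathcal E$ holds and $S\in H$. The clusters of size below $r_1n+1$ have $\mu_H$-mass at most $e^{1-\varepsilon n}$. Any other cluster with $S\in I(\mathcal C)$ yields a cluster $\mathcal C_S$ of size $\nu(\mathcal C)-1$ with $S\cap T(\mathcal C_S)=\emptyset$. This map is injective. Distinct clusters of $H\setminus\{S\}$ lie in distinct clusters of $H$, so deleting $S$ does not increase the normalizing sum. Hence

$$\mu_H(S\in I)\le e\,\mu_{H\setminus\{S\}}(S\cap T=\emptyset)+e^{1-\varepsilon n}.$$

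Sum over $S\in H$ and take expectations on $\mathcal E$. By Lemma 2 the sum on the left is at least $m/2$. On the right, $H\setminus\{S\}$ is good, so at most $\theta n$ elements lie outside $T$. Thus, for large $n$,

$$\frac m2\,\mathbb P(\mathcal E)\le\frac{e\,p_n}{1-p_n}\binom{\lfloor\theta n\rfloor}d+o(1)\le4e^{-y_0}m.$$

In particular $\mathbb P(\mathcal E)\le1/4$.

Along a subsequence, w.h.p. $H$ is good and $\nu\ge r_2n$. There $\mathcal N(r_1)>e^{\varepsilon n}$ with probability at least $1/2$. All these clusters have $w_n=1$ for large $n$, so $f_n\ge\varepsilon n/2$. ∎

*Proof of Theorem 1.* Fix $r\in(r_-,\bar r)$. The increments of $f_n$ are bounded, by Section V A. By Lemma 8, for every $\varepsilon>0$ and all large $n$,

$$f_n\ge\varepsilon n\quad\Longrightarrow\quad|f_{n+1}-f_n-\Sigma(r)|\le\varepsilon/2.\tag{28}$$

Suppose $\Sigma(r)\le0$. Then, for large $n$, the quantity $f_n-\varepsilon n$ decreases whenever it is nonnegative. It is therefore bounded above for every $\varepsilon$, contrary to Lemma 9. So $\Sigma(r)>0$.

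Now take $\varepsilon$ smaller than both $\Sigma(r)/2$ and $\limsup f_n/n$. The inequality $f_n\ge\varepsilon n$ holds for arbitrarily large $n$, and by (28) it then persists. The whole sequence is therefore entropic. Lemma 8 gives

$$f_n/n\to\Sigma(r)>0,\qquad\nu\ge rn-\sqrt n\quad\text{w.h.p.}\tag{29}$$

Letting $r\uparrow\bar r$ and using Lemma 3, we find that $\nu/n\to\bar r$ in probability and in mean. By continuity, $\Sigma(\bar r)\ge0$.

Suppose $\Sigma(\bar r)>0$. The function $r\mapsto f_n/n$ is $Y$-Lipschitz, so the sequence is also entropic for some $r>\bar r$. Lemma 8 then gives $\nu\ge rn-\sqrt n$ w.h.p., a contradiction.

Hence $\Sigma(\bar r)=0$. By Lemma 5 this is the only zero of the complexity on the arc, it is interior, and it minimizes $\Phi/y$. At this point $\Phi/y=R=\bar r$. ∎

*Proof of Theorem 2.* We have already seen that $r_-<r_s=\bar r$. Write $Z_r$ to show the dependence of $Z$ on $r$. By (29) and (21), $\frac1n\log Z_r\to\Sigma(r)$ in probability for $r\in(r_-,r_s)$.

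Take a small $\varepsilon>0$. For large $n$, clusters of size at least $rn$ have weight $1$ in $Z_{r-\varepsilon}$. By Lemma 8, they w.h.p. carry at least half of $Z_{r+\varepsilon}-1$, and each has weight at most $1$ there. So w.h.p.

$$\tfrac12(Z_{r+\varepsilon}-1)\le\mathcal N(r)\le Z_{r-\varepsilon}.$$

Continuity of $\Sigma$ completes the proof. ∎

## VII. Conclusions

For $K/d\le c\le(1-1/d)e^{d-1}$, the admissible branch of the 1RSB solution of [4] gives the exact MSP size in $\mathbb G_{RP}(d,c)$. In the binomial model it also counts the clusters just below the optimum. The picture behind the prediction holds there too: bugs do not propagate, warnings at random elements are asymptotically independent, and the surveys satisfy (2).

We have not computed $K$, and we make no claim about other branches of (2). The theorems do not cover small set sizes such as $d=3$, the window $e/(d-1)<c<K/d$, or degrees beyond the upper end of (1). Near the Karp–Sipser threshold our first moment estimates give no overlap gap, and further steps of replica symmetry breaking may be needed. Ensembles in which the elements have fixed degree would require a different cavity step.
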